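# A Sobolev Bound for Neural Network Approximation Holds in Every Dimension Except Two

Claude

*Autonomous unpublished manuscript*

One-hidden-layer networks are studied for functions of $d$ variables with integrable derivatives of order $d$. For odd $d$, such functions are known to be infinite perceptron networks with integrable output weights. We prove this for every $d\ge3$ and every bounded nonconstant activation function, with a constant that is exponentially small in $d$ and optimal up to a polynomial factor. In the plane the statement fails for all sigmoidal activations. The same exception occurs for ReLU units and their powers. As a consequence, the Sobolev spaces contained in the corresponding variation spaces are determined.

## 1 Introduction

A function that is an infinite one-hidden-layer network with integrable output weights can be approximated by $n$ units with error $O(n^{-1/2})$, whatever the number $d$ of inputs. This follows from the theorem of Maurey (see Pisier, 1981), Jones (1992), and Barron (1993). Kainen and Kůrková (2009) gave the principle a general form: the variational norm of a function (Barron, 1992; Kůrková, 1997) is at most the $\mathcal L^1$-norm of its output-weight function. To use it, one must be able to tell from ordinary properties of a function that integrable output weights exist.

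For Heaviside perceptrons, the weights can be computed from the Radon transform (Ito, 1991; Kůrková, Kainen, & Kreinovich, 1997). Kainen, Kůrková, and Vogt (2007) bounded them by the $\mathcal L^1$-norms of the derivatives of order $d$, with a constant that decays like $0.658^d$. This Sobolev bound is the main application in Kainen and Kůrková (2009, corollary 2). Ongie, Willett, Soudry, and Srebro (2020) obtained its analog for ReLU units, with $d+1$ derivatives.

These bounds require $d$ to be odd. An integral formula also exists for even $d$ (Kainen, Kůrková, & Vogt, 2010), but its weights involve the Hilbert transform, which is unbounded on $\mathcal L^1$. Later results that hold in all dimensions have different hypotheses. Mao, Siegel, and Xu (2024) treat Sobolev spaces based on $\mathcal L^2$, and Li and Wang (2026) treat Besov spaces. They do not decide whether the Sobolev bound is true for even $d$.

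In this letter, we decide the question for every $d$ and every power $t_+^k$ as activation. The bound holds if and only if $d\ne2$. For $d\ge3$, the type of unit does not matter: the bound with $d$ derivatives holds for every bounded nonconstant activation, with constant $O(0.56^d)$. For $d=2$, a generic function with the required derivatives has infinite variation on every disc. It cannot be approximated there by networks whose output weights stay bounded in $\ell^1$, however many units are used.

The positive result is an estimate of the type studied by Bourgain and Brezis (2007), in which gradients behave better than general integrable functions. It uses the covering argument of Gustin (1960); a closely related decomposition of functions of bounded variation is due to Spector, Stockdale, and Stolyarov (2025). The counterexample uses iterated fine oscillations, in the tradition of Ornstein (1962) and Conti, Faraco, and Maggi (2005), and the Venetian blind idea of turning a curve by many small steps (Davies, 1952). Its main point is that such blinds can be built into a derivative of any order, with a gain that is linear in a small parameter and a cost that is quadratic.

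Section 2 fixes notation and isolates the inequality at issue. Section 3 relates it to networks. Section 4 proves a stronger inequality for $d\ge3$, and section 5 gives the planar counterexample. The theorems on networks are in section 6, and section 7 concludes. Standard facts are collected in the appendix.

## 2 Outline of the Approach

For an activation $\sigma:\mathbb R\to\mathbb R$, let $G_\sigma$ be the set of functions $\sigma(v\cdot x+b)$ on $\mathbb R^d$, and let $\operatorname{span}_nG_\sigma$ be the set of linear combinations of $n$ of them. Let $\vartheta_0$ be the Heaviside function and $\vartheta_k(t)=t_+^k/k!$.

For a ball $\Omega$, let $V_k(f;\Omega)$ be the infimum of all $V$ such that $f$ is an $\mathcal L^2(\Omega)$-limit of functions

$$p(x)+\sum_iw_i\vartheta_k(e_i\cdot x-b_i),\qquad e_i\in S^{d-1},\quad \sum_i|w_i|\le V,$$

where the sums are finite and $p$ is a polynomial of degree at most $k$. This is a lower semicontinuous seminorm on $\mathcal L^2(\Omega)$, possibly infinite. Finiteness of $V_0$ means finite variation with respect to half-spaces, and finiteness of $V_1$ defines the variation (or Barron) space of ReLU networks.

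We write $de$ for the uniform probability measure on a sphere, $D_e$ for the derivative in direction $e$, and

$$[f]_m:=\int_{S^{d-1}}\|D_e^mf\|_1\,de,\qquad \|f\|_{d,1,\infty}:=\max_{|\alpha|=d}\|D^\alpha f\|_1 .$$

Let $\mathcal Rf(e,b)$ be the integral of $f$ over the hyperplane $e\cdot x=b$. Its Fourier transform in $b$ is $\hat f(\tau e)$. Let $H$ be the Hilbert transform in $b$, with multiplier $-i\operatorname{sgn}\tau$. For $f\in C_c^\infty(\mathbb R^d)$, Fourier inversion in polar coordinates gives

$$f(x)=c_d\int_{S^{d-1}}F(e,e\cdot x)\,de,\qquad F:=H^{d-1}\partial_b^{d-1}\mathcal Rf,\qquad c_d:=\frac{2\pi}{(4\pi)^{d/2}\Gamma(d/2)}. \tag{2.1}$$

The output weight for the activation $\vartheta_k$ is

$$w_f:=c_d\,\partial_b^{k+1}F=c_dH^{d-1}\partial_b^{d+k}\mathcal Rf .$$

Since $H^2=-I$ and $\partial_b^m\mathcal Rf(e,\cdot)=\mathcal R(D_e^mf)(e,\cdot)$, for odd $d$ we have $\|w_f\|_1\le c_d[f]_{d+k}$. For even $d$, the question is whether

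$$\int_{S^{d-1}}\|H\partial_b^m\mathcal Rf(e,\cdot)\|_1\,de\le C[f]_m. \tag{2.2}$$

For $d\ge3$, we bound a sum over all scales. Given a Schwartz function $\psi$ on $\mathbb R$ with integral zero, put $\psi_a(b)=a^{-1}\psi(b/a)$ and

$$N_\psi(h):=\int_0^\infty\|h*\psi_a\|_1\,\frac{da}{a}.$$

We prove inequality 2.2 with $N_\psi(\cdot)$ in place of $\|H\cdot\|_1$. The choice of $\psi$ then absorbs both the Hilbert transform and the activation.

For $d=2$, we construct $f$ such that $1+\partial_2^mf$ is a probability density on a square, its projections have large entropy, and $[f]_m$ stays bounded. Large entropy forces a large Hilbert transform.

## 3 Integral Representations and Variational Norms

The first lemma is a form of the reproducing formula behind the ridgelet transform (Murata, 1996; Candès, 1999).

**Lemma 1.** *Let $\sigma$ be a bounded Borel function that is not almost everywhere constant. There is a real Schwartz function $\psi$ with $\hat\psi\in C_c^\infty(\mathbb R\setminus\{0\})$ such that, whenever $(1+|\tau|)\hat F(\tau)$ is integrable and $N_\psi(F')<\infty$,*

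$$F(t)=\int_0^\infty\!\!\int_{\mathbb R}(F'*\psi_a)(b)\,\sigma\Big(\frac{t-b}{a}\Big)\,db\,\frac{da}a\qquad\text{for all }t\in\mathbb R.$$

**Proof.** The distribution $\hat\sigma$ does not vanish on $(0,\infty)$. Otherwise, by symmetry, it would be supported at $0$, and $\sigma$ would be a bounded polynomial. So we can choose $\hat\psi$ on $(0,\infty)$ such that

$$K(s):=\int_0^\infty i\hat\psi(\eta)\exp(-i\eta s)\,d\eta$$

satisfies $\int\sigma K=1$. Put $\hat\psi(-\eta)=\overline{\hat\psi(\eta)}$.

The double integral converges absolutely. Substituting $b=t-as$ turns it into

$$\int_{\mathbb R}\sigma(s)\int_0^\infty(F'*\psi_a)(t-as)\,da\,ds.$$

By Fourier inversion, the inner integral is $F_+(t)K(s)+F_-(t)\overline{K(s)}$, where $F_\pm$ are the positive and negative frequency parts of $F$. The total is $F_+(t)+F_-(t)=F(t)$. ∎

The next lemma shows that other output weights cannot do essentially better than $w_f$ on large balls. Versions of it are known (Ongie et al., 2020; Parhi & Nowak, 2021). Let $B_R$ be the ball of radius $R$ about the origin.

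**Lemma 2.** *There is $c>0$ such that for all $f\in C_c^\infty(\mathbb R^d)$,*

$$V_k(f;B_R)\le\int_{S^{d-1}}\!\int_{-R}^R|w_f|\,db\,de,\qquad \sup_RV_k(f;B_R)\ge c\|w_f\|_1 .$$

**Proof.** By equation 2.1 and Taylor's formula at $b=-R$, on $B_R$ the function $f$ differs from $\int\!\int_{-R}^Rw_f(e,b)\vartheta_k(e\cdot x-b)\,db\,de$ by a polynomial of degree at most $k$. The first inequality follows from the integral upper bound of Kainen and Kůrková (2009, theorem 5).

The function $w_f$ is integrable, has integral zero in $b$, and satisfies $w_f(-e,-b)=(-1)^{k+1}w_f(e,b)$. Let $\varphi$ be a real function with the same parity, with $|\varphi|\le1$, and with Fourier transform in $b$ belonging to $C_c^\infty(S^{d-1}\times(\mathbb R\setminus\{0\}))$. We can arrange that $\iint w_f\varphi\ge c\|w_f\|_1$. Indeed, approximate the sign of $w_f$ by a smooth compactly supported function, convolve in $b$ with $\eta_{1/N}-\eta_N$, and divide by $2\|\eta\|_1$. Here $N$ is large and $\hat\eta$ is a fixed even cutoff function equal to 1 near $0$.

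By parity, $\hat h(\tau e):=(-i\tau)^{k+1}\hat\varphi(e,\tau)$ defines a Schwartz function $h$, orthogonal to all polynomials, with $\mathcal Rh=(-\partial_b)^{k+1}\varphi$. Integration by parts and equation 2.1 give

$$\int h(x)\vartheta_k(e\cdot x-b)\,dx=\varphi(e,b),\qquad \int fh=\iint w_f\varphi .$$

Cutting off $h$ and correcting finitely many moments, we obtain $h_R\in C_c^\infty(B_R)$, orthogonal to polynomials of degree at most $k$, with $\int(1+|x|^k)|h_R-h|\to0$. Modulo such polynomials, every $\vartheta_k(e\cdot x-b)$ is bounded by $|x|^k$. So its integral against $h_R$ is at most $1+o(1)$ in absolute value, uniformly in $e$ and $b$. Hence $\int fh_R\le(1+o(1))V_k(f;B_R)$. Let $R\to\infty$. ∎

## 4 Upper Bound in Dimensions Three and Higher

**Theorem 1.** *Let $\psi$ be a Schwartz function with integral zero. There is $C_\psi$ such that for all $d\ge3$, $m\ge1$, and $f\in C_c^\infty(\mathbb R^d)$,*

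$$\int_{S^{d-1}}N_\psi\big(\partial_b^m\mathcal Rf(e,\cdot)\big)\,de\le C_\psi m^4[f]_m .$$

**Proof.** For $u\in\mathcal L^1(\mathbb R^3)$, put

$$J(u):=\int_{S^2}N_\psi(\partial_b\mathcal Ru(e,\cdot))\,de.$$

By Minkowski's inequality, $J$ is subadditive over series and integrals that converge absolutely in $\mathcal L^1$. We first show that

$$J(u)\le C_\psi\|\nabla u\|_1\qquad\text{for }u\in C_c^\infty(\mathbb R^3). \tag{4.1}$$

Let $u$ be the characteristic function of a set of perimeter $P$ inside a unit cube, and let $h_e=\partial_b\mathcal Ru(e,\cdot)$. By Plancherel's theorem in polar coordinates, $h_e\in\mathcal L^2$ for almost all $e$, and

$$\int_{S^2}\|h_e(\cdot-s)-h_e\|_2^2\,de\le C\!\int|\hat u(\xi)|^2\min(1,s^2|\xi|^2)\,d\xi\le C'\!\int_{S^2}\|u(\cdot-se)-u\|_2^2\,de\le C'|s|P.$$

Each $h_e$ is supported in an interval of length at most $\sqrt3$, so $\|h_e(\cdot-s)-h_e\|_1\le2\|h_e(\cdot-s)-h_e\|_2$. As $\int\psi=0$, it follows that

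$$\int_{S^2}\|h_e*\psi_a\|_1\,de\le C_\psi\sqrt{aP}.$$

Also $\|h_e*\psi_a\|_1\le\|\psi'\|_1/a$. Using these bounds for $a\le1$ and $a>1$, respectively, we get $J(u)\le C_\psi(P+1)$. By scaling, for a set inside a cube of side $\ell$,

$$J(u)\le C_\psi(P+\ell^2). \tag{4.2}$$

Now let $E$ be any bounded set of finite perimeter. The maximal dyadic cubes $Q_i$ with $|E\cap Q_i|\ge|Q_i|/16$ are disjoint and cover almost all of $E$. By maximality, $|E\cap Q_i|<|Q_i|/2$. Let $P_i$ be the perimeter of $E$ in the interior of $Q_i$. By proposition 1, both the squared side of $Q_i$ and the perimeter of $E\cap Q_i$ are at most $CP_i$. Summing inequality 4.2 gives $J(\chi_E)\le C_\psi\operatorname{Per}(E)$. The coarea formula now gives inequality 4.1.

Next we pass to order $m$ in $\mathbb R^3$. The homogeneous polynomials of degree $m$ form a rotation-invariant subspace of $\mathcal L^2(S^2)$ of dimension $n_m=(m+1)(m+2)/2$. Its reproducing kernel $K_m$ therefore satisfies $|K_m|\le n_m$. For $g\in C_c^\infty(\mathbb R^3)$,

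$$\partial_b^m\mathcal Rg(e,b)=\int_{S^2}K_{m-1}(e,e')\,\partial_b\mathcal R(D_{e'}^{m-1}g)(e,b)\,de' .$$

For fixed $x$, apply proposition 2 to the polynomial $e\mapsto D_e^mg(x)$, whose gradient is $m\nabla D_e^{m-1}g(x)$. This gives

$$|\nabla D_{e'}^{m-1}g(x)|\le\max_{e}|D_e^mg(x)|\le n_m\int_{S^2}|D_e^mg(x)|\,de .$$

With inequality 4.1, these two formulas prove the theorem for $d=3$, since $n_{m-1}n_m\le3m^4$.

Finally, let $L$ be a three-dimensional subspace of $\mathbb R^d$, and let $g$ on $L$ be obtained by integrating $f$ along $L^\perp$. For unit vectors $e\in L$, we have $\mathcal Rg(e,\cdot)=\mathcal Rf(e,\cdot)$ and $\|D_e^mg\|_1\le\|D_e^mf\|_1$. Apply the three-dimensional inequality to $g$ and average over all $L$. ∎

## 5 Failure of the Bound in the Plane

**Theorem 2.** *For $d=2$ and every $m\ge2$, there is no constant $C$ such that inequality 2.2 holds for all $f\in C_c^\infty(\mathbb R^2)$.*

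In this section, constants $c$ and $C$ depend only on $m$. Points are written $(t,x)$, and $Q=(0,1)^2$. Put

$$\mathbf Df:=\big((-\partial_t)^j\partial_x^{m-j}f\big)_{j=0}^m,\qquad v(s):=(1,s,\dots,s^m).$$

If $f$ depends only on $x-st$, then $\mathbf Df$ is parallel to $v(s)$. We measure the deviation of $A=(A_0,\dots,A_m)$ from such vectors by

$$\Delta_a(A):=\min_{|s|\le a}|A-A_0v(s)|.$$

This function is Lipschitz and positively homogeneous. The substitution $x\mapsto x-st$ acts on $\mathbf Df$ by the linear map $T_s$ with $T_sv(r)=v(r+s)$, which preserves the zeroth component. Thus

$$\Delta_{a+|s|}(T_sA)\le C\Delta_a(A)\qquad\text{for }|s|\le1. \tag{5.1}$$

For $f\in C_c^\infty(Q)$, let $A^f:=v(0)+\mathbf Df$. Call $f$ *admissible* if $A_0^f>0$. Then $A^f_0$ is a probability density on $Q$. Let $Z_\theta^f$ be the density of its image under $(t,x)\mapsto x-\theta t$.

Entropy above a level $\Lambda>0$ is measured by

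$$\Phi_\Lambda(z):=\int_\Lambda^\infty(z-\lambda)_+\frac{d\lambda}{\lambda}\ \ge\ z\big(\log(z/\Lambda)-1\big).$$

On $[0,\infty)$ this function is convex, nondecreasing, and superadditive, and $\Phi_\Lambda(az)=a\Phi_{\Lambda/a}(z)$.

The next lemma produces entropy of order $\beta$, above any prescribed level, at a cost of order $\beta^2$.

**Lemma 3.** *For all $\beta\in(0,1/2]$ and $\Lambda>0$, there is an admissible $g$ with*

$$\int_Q\Delta_1(A^g)\le C\beta^2,\qquad \int_0^1\!\!\int_{\mathbb R}\Phi_\Lambda(Z^g_\theta)\,db\,d\theta\ge c\beta .$$

**Proof.** Until the last step, $g$ will not be smooth. Instead, $v(0)+\mathbf Dg$ will be the sum of a bounded function, its *regular part*, and finitely many disjoint *strands*

$$\mu(t)\,v(\gamma'(t))\,\delta(x-\gamma(t)),$$

where the weight $\mu\ge0$ and the curve $\gamma$ are smooth and $|\gamma'|\le1/2$. The *defect* is the integral over $Q$ of $\Delta_1$ of the regular part.

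*Step 1: Creating strands.* Let $\Theta$ be 1-periodic with $\Theta^{(m)}=\sum_{i\in\mathbb Z}\delta_i-1$. Let $\zeta\in C_c^\infty(0,1)$ take values in $[0,1]$ and equal 1 on $[1/16,15/16]$. Start with

$$g=\tfrac12\zeta(t)\zeta(x)h^m\Theta(x/h).$$

The strands are the lines $x=ih$, and the regular part is $(1-\tfrac12\zeta(t)\zeta(x))v(0)+O(h)$. Fix $h\le\beta^2$ so small that its zeroth component is at least $1/3$. The defect is $O(\beta^2)$.

The strands with $ih\in[1/4,3/4]$ have weight $h\zeta(t)/2$, and their number is between $1/(4h)$ and $1/h$. We modify each of them in the same way.

*Step 2: Bending a strand.* Fix an even smooth $\chi$, supported in $[-1,1]$ and equal to 1 on $[-1/2,1/2]$. Fix a smooth probability density $\kappa$, supported in $[-2,2]$, with $\kappa\ge1/4$ on $[-1,1]$. Write $P=\vartheta_{m-1}$.

Let $\alpha\in C_c^\infty(0,1)$ be nonnegative, and put $q=C_1\alpha/\beta$, where $C_1\ge8$ is specified below. Assume $q\le1/2$. Define

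$$G(\tau,\xi)=(1-q)\big[P(\xi-\alpha\cos\tau)-P(\xi)\big]\chi(\xi/\beta)+q\big[(P*\kappa_\beta)(\xi)-P(\xi)\big],$$

which also depends on $t$ through $\alpha$ and $q$. A *move* with amplitude $\alpha$ adds to $g$ the function

$$G_\varepsilon(t,x)=\varepsilon^{m-1}\mu(t)\,G(t/\varepsilon,y/\varepsilon)\,\chi(4y/h),\qquad y=x-\gamma(t).$$

We claim that, as $\varepsilon\to0$, a move has the following effects. The constants in $O(\varepsilon)$ may depend on everything chosen before $\varepsilon$.

- (a) The strand $(\mu,\gamma)$ is replaced by $\big((1-q)\mu,\ \gamma+\varepsilon\alpha\cos(t/\varepsilon)\big)$.
- (b) The zeroth component of the regular part decreases by at most $O(\varepsilon)$.
- (c) The defect increases by at most $C\beta^2\int\mu q\,dt+O(\varepsilon)$.

Claim (a) holds because $\alpha\le\beta/4$, so that $G_\varepsilon$ differs from $(1-q)\mu P(y-\varepsilon\alpha\cos(t/\varepsilon))-\mu P(y)$ by a smooth function.

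For $\xi\le-2\beta$, $G$ vanishes. For $\xi\ge2\beta$, it is $q$ times a fixed polynomial in $\xi$ of degree less than $m-1$. Hence $\mathbf DG_\varepsilon=O(\varepsilon)$ outside the strip $|y|\le2\varepsilon\beta$. In the strip, the chain rule shows that the regular part of $\mathbf DG_\varepsilon$ is

$$\varepsilon^{-1}\mu\,T_{\gamma'}B+O(1), \tag{5.2}$$

where $B$ is the regular part of $\mathbf DG$ in the variables $(\tau,\xi)$, with $t$ frozen. The zeroth component has no error term, since it involves only derivatives in $x$.

The first summand of $G$ contributes to $B_j$ only where $|\xi|\le\beta$, and by at most $C_0\alpha\beta^{j-2}$, with $C_0\ge1$ depending only on $m$. To see this, put $\xi=\beta\xi'$ and $\alpha=\beta\alpha'$. The summand becomes $(1-q)\beta^{m-1}$ times

$$[P(\xi'-\alpha'\cos\tau)-P(\xi')]\chi(\xi').$$

The regular parts of the derivatives of order $m$ of this function are $O(\alpha')$. For $|\xi'|\ge1/2$, this is because the function is smooth in all variables and vanishes at $\alpha'=0$. For $|\xi'|<1/2$, any derivative in $\tau$ produces a factor $\alpha'$, and the pure derivative in $\xi'$ has no regular part.

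The second summand contributes only to $B_0$. Its contribution is $q\kappa_\beta(\xi)$, which is at least $C_1\alpha/(4\beta^2)$ for $|\xi|\le\beta$. Taking $C_1=8C_0$, we obtain

$$B_0\ge0,\qquad |B_j|\le\beta^jB_0,\qquad \int B_0\,d\xi\le2q .$$

This proves claim (b). Comparing $B$ with $B_0v(B_1/B_0)$ gives $\Delta_\beta(B)\le C\beta^2B_0$. The strip has area $O(\varepsilon)$, and the old regular part is bounded. So claim (c) follows from inequality 5.1 and formula 5.2.

*Step 3: Turning a strand.* Let $n$ be a large integer, and put

$$L=\log(24n),\qquad r=\frac{\beta}{64C_1L},\qquad \omega=\frac r{8n}.$$

There are $n$ stages. During stage $j$, write

$$z(t)=j\omega-\gamma'(t),\qquad W=\{t\in(0,1):\omega<z(t)<r\}.$$

As long as $|W|>1/8$, make a move with an amplitude $\alpha\in C_c^\infty(W)$ such that

$$0\le\alpha\le z/2,\qquad \int\alpha^2/z\ge\tfrac18\int_Wz .$$

When $|W|\le1/8$, go to the next stage.

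A move replaces $z$ by $z+\alpha\sin(t/\varepsilon)+O(\varepsilon)$ on $W$ and leaves it unchanged elsewhere. Initially $z=\omega$, and the endpoints of $\gamma$ never move. So if each $\varepsilon$ is small enough, then throughout stage $j$

$$0<z\le2r+j\omega\le3r,\qquad \int_0^1z\,dt=j\omega\le r/8. \tag{5.3}$$

In particular, $q\le1/2$ and $|\gamma'|\le1/2$, as required.

Consider $\Pi=\int_0^1z\log(z/\omega)\,dt$. It starts at $0$, and by formula 5.3 it never exceeds $rL/8$. A change of stage replaces $z$ by $z+\omega$. This does not decrease $\Pi$, because the integrand is convex in $z$ and vanishes at $0$ and $\omega$.

The second derivative of the integrand is $1/z$. Averaging over the oscillation shows that, in the limit $\varepsilon\to0$, a move increases $\Pi$ by at least $\int\alpha^2/(6z)$. For small $\varepsilon$, the increase is therefore at least

$$\frac1{50}\int_Wz\ \ge\ \max\Big(\frac1{25}\int\alpha,\ \frac\omega{400}\Big).$$

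Thus there are finitely many moves. Summing over them,

$$\sum\int\alpha\,dt\le4rL,\qquad \int\sum q\,dt\le\frac1{16}.$$

Hence $\sum q\le1/2$ outside a set of measure $1/8$. The final weight $\tfrac12h\zeta\prod(1-q)$ is consequently at least $h/4$ on a set $E\subset(0,1)$ with $|E|\ge3/4$.

At the end of stage $j$, the compact set $K_j=\{t\in[0,1]:z\le\omega\}$ has measure at least $3/4$, because $|\{z\ge r\}|\le1/8$ by formula 5.3. Cover $K_j$ by finitely many disjoint intervals on which $z<2\omega$. For $\theta\in[(j-1)\omega,j\omega]$, we have $|\gamma'-\theta|\le2\omega$ on these intervals. Their images under $t\mapsto\gamma(t)-\theta t$ are thus intervals of total length at most $2\omega$. There is $\eta_j>0$, independent of $\theta$, such that the $\eta_j$-neighborhood of these images has measure at most $3\omega$.

We choose the successive values of $\varepsilon$ so small that:

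- all moves after stage $j$ together displace $\gamma$ by less than $\eta_j/2$;
- the total displacement is less than $h/8$, so moves on different strands have disjoint supports;
- the errors $O(\varepsilon)$ sum to at most $1/12$ in claim (b) and at most $h\beta^2$ in claim (c).

For each strand, the sum of the integrals $\int\mu q$ is the mass it loses, which is at most $h$. The final defect is therefore at most $C\beta^2$.

*Step 4: Smoothing.* Convolve $g$ with a nonnegative mollifier of small radius $\varepsilon$. The result is admissible. Away from the $\varepsilon$-neighborhoods of the strands, the integral of $\Delta_1$ tends to the defect. These neighborhoods have area $O(\varepsilon)$, and $\Delta_1$ is bounded on them, because $\gamma'$ varies by $O(\varepsilon)$ over the support of the mollifier. This proves the first assertion.

Let $\theta\in[(j-1)\omega,j\omega]$. Each modified strand carries mass at least $h/8$ over $E\cap K_j$. After a sufficiently fine smoothing, the projection of this mass still lies in the neighborhood chosen in step 3. Taking the union over the strands, we find that $Z_\theta^g$ has mass at least $1/32$ on a set of measure at most $3\omega/h$. For large $n$, Jensen's inequality and $1/\omega\ge24n$ give

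$$\int\Phi_\Lambda(Z^g_\theta)\,db\ge\frac1{32}\Big(\log\frac h{96\,\omega\Lambda}-1\Big)\ge\frac L{64}.$$

Integration over $0\le\theta\le n\omega=r/8$ gives $rL/512=c\beta$. ∎

We now apply lemma 3 about $\beta^{-2}$ times, at higher and higher levels.

**Proof of Theorem 2.** For admissible $f$, put

$$\mathcal D(f)=\int_Q\Delta_2(A^f),\qquad \mathcal E(f)=\int_{-2}^2\!\int_{\mathbb R}\Phi_1(Z_\theta^f)\,db\,d\theta .$$

We claim that if $\mathcal D(f)\le1/2$ and $0<\beta\le1/2$, there is an admissible $\tilde f$ with

$$\mathcal D(\tilde f)\le\mathcal D(f)+C\beta^2,\qquad \mathcal E(\tilde f)\ge\mathcal E(f)+c\beta. \tag{5.4}$$

Write $A=A^f$, and let $U\subset Q$ be the open set where $\Delta_1(A)<\Delta_2(A)+\beta^2$. If $s$ attains the minimum in $\Delta_2(A)$, then $A_0s^2\le A_2+\Delta_2(A)$. Outside $U$ we have $|s|>1$. Since $\int_QA_2=0$, it follows that

$$\int_{Q\setminus U}A_0\le\mathcal D(f)\le1/2.$$

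Take the squares of a grid of mesh $2\ell$ that lie in $U$. Let $a_i$ be the minimum of $A_0$ on the $i$th square, and let $s_i\in[-1,1]$ attain $\Delta_1(A)$ at its center. For small $\ell$, we have $1/16\le\sum a_i\ell^2\le1$. The $i$th square contains a parallelogram

$$0<t-t_i<\ell,\qquad 0<x-x_i-s_i(t-t_i)<\ell .$$

Fix $\Lambda\ge\max A_0$. Take $g$ from lemma 3 at level $\Lambda/(\ell\min a_i)$, and put

$$\tilde f=f+\sum_ia_i\ell^m\,g\Big(\frac{t-t_i}\ell,\frac{x-x_i-s_i(t-t_i)}\ell\Big).$$

On the $i$th parallelogram, $A^{\tilde f}=X+a_iT_{s_i}A^g$, where $X=A-a_iv(s_i)$. As $\ell\to0$, we have, uniformly and independently of $g$,

$$0\le X_0=o(1),\qquad |X|\le\Delta_2(A)+\beta^2+o(1).$$

So $\tilde f$ is admissible. Since $\Delta_2(X+Y)\le|X|+C|X_0|+\Delta_2(Y)$, the first part of claim 5.4 follows from inequality 5.1 and lemma 3.

For the second part, split $\Phi_1=\Psi+\Phi_\Lambda$. The function $\Psi(z)=\int_1^\Lambda(z-\lambda)_+\,d\lambda/\lambda$ is convex and nonnegative. Since $Z^f_\theta\le\Lambda$, we have $\mathcal E(f)=\iint\Psi(Z^f_\theta)$.

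The positive densities $A_0^{\tilde f}$ and $A_0$ have the same mass in every grid square. Therefore $Z_\theta^{\tilde f}\to Z_\theta^f$ weakly as measures when $\ell\to0$. By proposition 3 and Fatou's lemma,

$$\iint\Psi(Z_\theta^{\tilde f})\ge\mathcal E(f)-o(1).$$

Moreover, $Z_\theta^{\tilde f}$ dominates a sum over $i$ of translates of $a_i\ell Z^g_{\theta-s_i}(b/\ell)$. By superadditivity,

$$\iint\Phi_\Lambda(Z^{\tilde f}_\theta)\ge\sum_ia_i\ell^2\int_0^1\!\!\int_{\mathbb R}\Phi_{\Lambda/(a_i\ell)}(Z_\theta^g)\,db\,d\theta\ge\frac{c\beta}{16}.$$

Adding the last two inequalities and taking $\ell$ small proves claim 5.4.

Start from $f=0$ and apply the claim $\lfloor1/(2C\beta^2)\rfloor$ times. For small $\beta$, we obtain an admissible $f$ with $\mathcal D(f)\le1/2$ and $\mathcal E(f)\ge c/\beta$. Since $|A^f|\le CA_0^f+\Delta_2(A^f)$, we have $[f]_m\le C$.

Let $Z^0_\theta$ be the projected density for $f=0$, so that $\|Z_\theta^0\|_2\le1$. The function $y\arctan y$ is at most $y^2$ and has Lipschitz constant $\pi/2$. By proposition 4,

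$$\int\Phi_1(Z_\theta^f)\,db\le\frac\pi2\|H(Z^f_\theta-Z_\theta^0)\|_1+1 .$$

The difference $Z^f_\theta-Z^0_\theta$ is the image of $\partial_x^mf$ under $x-\theta t$. Thus, for $e=(-\theta,1)/\sqrt{1+\theta^2}$,

$$\|H(Z^f_\theta-Z_\theta^0)\|_1=(1+\theta^2)^{-m/2}\|H\partial_b^m\mathcal Rf(e,\cdot)\|_1 .$$

Integrating over $|\theta|\le2$ shows that the left side of inequality 2.2 is at least $c/\beta-C$. Let $\beta\to0$. ∎

## 6 Approximation by Perceptron Networks

We first treat arbitrary bounded activations. Let $Y=S^{d-1}\times(0,\infty)\times\mathbb R$, with the measure $d\nu=de\,(da/a)\,db$.

**Theorem 3.** *Let $\sigma$ be a bounded Borel function that is not almost everywhere constant. There are constants $C_\sigma$ and $C'_\sigma$ with the following property. Let $d\ge3$, and let $f$ be continuous on $\mathbb R^d$, vanish at infinity, and have integrable weak derivatives of order $d$. Then there is an output-weight function $w$, depending linearly on $f$, such that*

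$$f(x)=\int_Yw(e,a,b)\,\sigma\Big(\frac{e\cdot x-b}a\Big)\,d\nu\quad\text{for all }x\in\mathbb R^d,\qquad \|w\|_1\le C_\sigma d^4c_d[f]_d .$$

*For every Borel probability measure $\rho$ on $\mathbb R^d$ and every positive integer $n$,*

$$\|f-\operatorname{span}_nG_\sigma\|_{\mathcal L^2(\rho)}\le C'_\sigma\,\frac{0.56^d\,\|f\|_{d,1,\infty}}{\sqrt n}.$$

*The factor $C_\sigma d^4$ cannot be replaced by any number smaller than $1/(\pi d\sup|\sigma|)$.*

**Proof.** Let $f\in C_c^\infty$, take $\psi$ from lemma 1, and put $\tilde\psi=H^{d-1}\psi$. This is one of the four Schwartz functions $\pm\psi$, $\pm H\psi$. Define

$$w(e,a,b)=c_d\big(\partial_b^d\mathcal Rf(e,\cdot)*\tilde\psi_a\big)(b)=c_d\big(\partial_bF(e,\cdot)*\psi_a\big)(b).$$

Theorem 1 gives the bound on $w$. Lemma 1 and equation 2.1 give the representation.

A general $f$ is a limit of functions in $C_c^\infty$, both uniformly and in $[\cdot]_d$. To see this, mollify $f$ and cut it off on the annulus $A_R=B_{2R}\setminus B_R$. By the interpolation inequality for intermediate derivatives (Adams & Fournier, 2003, theorem 5.2), the extra terms in the Leibniz rule are bounded by a multiple of

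$$\sum_{|\alpha|=d}\|D^\alpha f\|_{\mathcal L^1(A_R)}+R^{-d}\|f\|_{\mathcal L^1(A_R)},$$

which tends to $0$. The corresponding weights converge in $\mathcal L^1$, so the representation and the bound pass to the limit.

Sampling $n$ units independently with density $|w|/\|w\|_1$, as in Maurey's argument, gives error at most $\sup|\sigma|\,\|w\|_1/\sqrt n$. To estimate $\|w\|_1$, note that $\|D_e^df\|_1\le|e|_1^d\|f\|_{d,1,\infty}$. For a standard gaussian vector $X$,

$$\int|e|_1^d\,de=\frac{\mathbb E|X|_1^d}{\mathbb E|X|_2^d}\le\frac{d!\,(\mathbb E\exp|X_1|)^d}{2^{d/2}\Gamma(d)/\Gamma(d/2)},\qquad \mathbb E\exp|X_1|<2.775 .$$

Hence $c_d[f]_d\le2\pi d\,(0.554)^d\|f\|_{d,1,\infty}$, which gives the rate.

Finally, let $f(x)=\exp(-|x|^2/2)$. The $\mathcal L^2$-norm of the Hermite polynomial gives $[f]_d\le(2\pi)^{d/2}\sqrt{d!}$. Since $d!\le2^d\Gamma(d/2+1)^2$, we get $c_d[f]_d\le\pi d$. On the other hand, every representation satisfies $1=f(0)\le\sup|\sigma|\,\|w\|_1$. ∎

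The next theorem covers Heaviside units, ReLU units, and their higher powers.

**Theorem 4.** *Let $k\ge0$ be an integer.*

- *(i) If $d\ne2$, then for every $f\in W^{d+k,1}(\mathbb R^d)$ and every ball $\Omega$,*
$$V_k(f;\Omega)\le C(d+k)^4c_d[f]_{d+k},$$
*where $C$ is an absolute constant.*
- *(ii) If $d=2$, then for all $f\in W^{2+k,1}(\mathbb R^2)$ outside a meager set, $V_k(f;\Omega)=\infty$ for every disc $\Omega$.*

**Proof.** For part (i), density and lower semicontinuity allow us to take $f\in C_c^\infty$. By lemma 2, it suffices to bound $\|w_f\|_1$. For $d=1$ this was done in section 2. For $d\ge3$, apply lemma 1 with $\sigma=\vartheta_0$ to $\partial_b^kF(e,\cdot)$. It bounds the total variation of this function:

$$\|\partial_b^{k+1}F(e,\cdot)\|_1\le N_{H^{d-1}\psi}\big(\partial_b^{d+k}\mathcal Rf(e,\cdot)\big).$$

Now use theorem 1.

For part (ii), fix $M>0$. By theorem 2 and lemma 2, there is $f\in C_c^\infty(\mathbb R^2)$ with $[f]_{k+2}\le1$ and $V_k(f;B_R)\ge M$ for all large $R$. Put $f_R(x)=R^{-k}f(Rx)$. Then $V_k(f_R;B_1)=V_k(f;B_R)$ and $[f_R]_{k+2}=[f]_{k+2}$, while the derivatives of $f_R$ of lower order tend to $0$ in $\mathcal L^1$.

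Thus $V_k(\cdot;\Omega)$ is unbounded on the unit ball of $W^{k+2,1}$ for $\Omega=B_1$, and hence for every disc. The sets $\{V_k(\cdot;\Omega)\le N\}$ are closed, convex, and symmetric, so they have empty interior. Take their union over integers $N$ and discs with rational centers and radii. ∎

If $\sigma$ has bounded variation, then $V_0$ of every element of $G_\sigma$ is at most the total variation of $\sigma$. So part (ii) with $k=0$ shows that the representation in theorem 3 fails in the plane for every sigmoidal activation. Trigonometric units behave differently. The Hardy inequality of Bourgain (1981) shows that functions in $W^{d,1}(\mathbb R^d)$ have integrable Fourier transforms for all $d\ge2$.

Together with known results for $p>1$, theorem 4 shows that the planar case is the only exception among all Sobolev spaces.

**Corollary 1.** *Let $\Omega\subset\mathbb R^d$ be a ball, $d\ge2$, let $k\ge0$ and $m\ge1$ be integers, and let $1\le p\le\infty$. Then $V_k(f;\Omega)<\infty$ for all $f\in W^{m,p}(\Omega)$ if and only if*

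$$m\ge k+1+\frac{d-1}{\min(p,2)}\qquad\text{and}\qquad(d,m,p)\ne(2,k+2,1).$$

**Proof.** For sufficiency, we may assume $p\le2$, and by extension and density that $f\in C_c^\infty(\mathbb R^d)$. If $p>1$, apply proposition 5 to $(-\Delta)^{s/2}f$ with $s=k+1+(d-1)/p$. Since $H$ is bounded on $\mathcal L^p$, we get $\|w_f\|_p\le C\|f\|_{W^{m,p}}$, and lemma 2 applies. The case $p=2$ is due to Mao et al. (2024). If $p=1$ and $d\ge3$, use theorem 4. If $p=1$ and $d=2$, use $W^{k+3,1}\subset W^{k+2,2}$.

Conversely, suppose that $V_k$ is finite on $W^{m,p}(\Omega)$. By the closed graph and Baire theorems, it is bounded there. The exceptional triple is excluded by theorem 4.

The unit ball of the variation space has $\mathcal L^2$ entropy numbers $O(n^{-1/2-(2k+1)/(2d)})$ (Siegel & Xu, 2024). Those of the Sobolev ball are at least $cn^{-m/d}$. Therefore $m\ge k+(d+1)/2$.

On any line, the derivative of order $k+1$ of a unit $\vartheta_k(e\cdot x-b)$ has total mass at most 1. So for smooth $f$, $V_k(f;\Omega)$ bounds $\int|\partial_1^{k+1}f|\,dx_1$ along each chord parallel to the first axis. Center $\Omega$ at $0$, fix a cutoff function $\chi$ with $\chi(0)=1$, and take $f=\cos(Nx_1)\chi(Nx_2,\dots,Nx_d)$. This gives $N^{k+1}\le CN^{m-(d-1)/p}$ for large $N$, so $m\ge k+1+(d-1)/p$. ∎

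## 7 Conclusion

The restriction to odd dimensions in the Sobolev bound for perceptron networks can be removed in all cases but one. For $d\ge3$, integrable derivatives of order $d$ give an explicit infinite network with integrable output weights, and the activation affects only a factor independent of $d$. In the plane, the corresponding statement is false for sigmoidal units, ReLU units, and their powers.

Two quantitative questions remain. We have not determined the best polynomial factor in theorem 3. Also, the planar construction uses very widely separated scales, and it does not show how fast the output weights must grow as the required accuracy increases.

## Appendix: Facts from Real Analysis

The first proposition is standard (Ambrosio, Fusco, & Pallara, 2000, chapter 3).

**Proposition 1.** *Let $E\subset\mathbb R^3$ be a bounded set of finite perimeter. Then $\|\chi_E(\cdot-z)-\chi_E\|_1\le|z|\operatorname{Per}(E)$. If $Q$ is an open cube of side $\ell$ and $P$ is the perimeter of $E$ in $Q$, then*

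$$\min(|E\cap Q|,|Q\setminus E|)^{2/3}\le CP,\qquad \operatorname{Per}(E\cap Q)\le P+6\ell^2.$$

*For $u\in C_c^\infty(\mathbb R^3)$, the coarea formula holds:*

$$\int_0^\infty\big(\operatorname{Per}\{u>s\}+\operatorname{Per}\{u<-s\}\big)\,ds=\|\nabla u\|_1 .$$

**Proposition 2** (Kellogg, 1928). *A real homogeneous polynomial $p$ of degree $m$ satisfies $\max|\nabla p|\le m\max|p|$, where both maxima are over the unit sphere.*

The next fact follows by convolving with a mollifier, applying Jensen's inequality and Fatou's lemma, and then shrinking the mollifier.

**Proposition 3.** *Let $\Psi\ge0$ be continuous and convex. If probability densities $Z_n$ on $\mathbb R$ converge weakly as measures to a density $Z$, then $\liminf\int\Psi(Z_n)\ge\int\Psi(Z)$.*

The following inequality comes from M. Riesz's argument on conjugates of positive functions (see Zygmund, 1959, chapter 7).

**Proposition 4.** *If $0\le Z\in\mathcal L^2(\mathbb R)$, then $\int\Phi_1(Z)\le\int HZ\arctan(HZ)$.*

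**Proof.** The function $G=1+Z+iHZ$ extends holomorphically to the upper half-plane, with $\operatorname{Re}G\ge1$ and $G-1$ in the Hardy space of exponent 2. Since $|G\log G-G+1|\le|G-1|^2/2$, the function $G\log G-G+1$ lies in the Hardy space of exponent 1. So its integral over $\mathbb R$ is zero. Taking real parts,

$$\int\big((1+Z)\log|G|-Z\big)=\int HZ\arctan\frac{HZ}{1+Z}.$$

The left integrand is at least $\Phi_1(1+Z)\ge\Phi_1(Z)$, and the right integrand is at most $HZ\arctan(HZ)$. ∎

**Proposition 5** (Strichartz, 1981). *For $1<p\le2$, the operator $|\partial_b|^{(d-1)(1-1/p)}\mathcal R$ is bounded from $\mathcal L^p(\mathbb R^d)$ to $\mathcal L^p(S^{d-1}\times\mathbb R)$.*
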